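# On Acceleration and Noise Tolerance of the Power Method in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the noisy power method can be accelerated without losing noise tolerance when errors are adversarial and are measured in a non-Euclidean norm, for instance entrywise or in total variation. We study the top eigenvector of an $n\times n$ symmetric matrix $0\preceq A\preceq I$ with spectral gap $\Delta$, and obtain two contrasting answers.

First, acceleration is free, up to logarithms, in every norm. Suppose that the powers of $A/\lambda_1$ are bounded by $K$ in that norm, and that the starting vector has overlap $\tau$ with the eigenvector. A projected momentum method then reaches accuracy $\epsilon$ with $\tilde O(\Delta^{-1/2})$ products under relative noise $\tilde\Omega(\min\{\epsilon,\tau\}\Delta/K^2)$.

Second, this is impossible in general for methods that only form linear combinations of one starting vector and the computed products, such as Chebyshev momentum and Lanczos. For $\ell_r$ noise of size $n^{-a}$ with $0<a<|1/r-1/2|$, their optimal worst-case number of products is $\Delta^{-\gamma+o(1)}$, where
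$$\gamma=\frac{\pi}{2\pi-2\arcsin(|1-2/r|-2a)}.$$
This holds over matrices with $\|A\|_1=\lambda_1=1$, from warm starts, at accuracy $1/10$, when $\log\log n\ll\log(1/\Delta)\ll\log n$.

The positive result extends to the top generalized eigenvector, and to PageRank and policy evaluation for reversible chains with known stationary distribution.

## 1 INTRODUCTION

The power method is often run with inexact products: a query $x$ returns
$$Ax+\xi,\qquad \|\xi\|\le\delta\|x\|,\tag{1}$$
where $\xi$ may be chosen adaptively by an adversary. Hardt and Price (2014) showed that the method needs about $1/\Delta$ products and tolerates noise proportional to $\Delta$. Momentum lowers the count to $1/\sqrt\Delta$, and the question is how much tolerance this costs. Xu (2023) studied it through noise-corrupted Chebyshev polynomials, under noise bounds that decay along the iteration. Aguié et al. (2026) later showed that momentum costs no tolerance.

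These results take the norm in Eq. (1) to be Euclidean, and many errors are not naturally bounded that way. Rounding to a grid scaled by the largest entry is an $\ell_\infty$ error, as is the error of approximate value iteration. Pruning a distribution or approximating a Markov kernel is an $\ell_1$ error. Converting such a bound into a Euclidean one can lose a factor $\sqrt n$. The plain power method needs no conversion, because its analysis only uses that the powers of the matrix are bounded. Chebyshev polynomials of the same matrix can have a norm that is polynomial in $n$.

In this work we settle the question for the top eigenvector in an arbitrary norm, up to logarithmic factors. There are two main ideas.

The first is to confine the momentum iterates to a trust region in the *dual* norm and to halve its radius repeatedly. In a region of radius $h$, noise changes the attainable objective value by an amount proportional to $h$. Convexity then shows that each halving adds only a constant multiple of the noise level to the residual. This gives an accelerated linear solver that is backward stable in any norm, which we place inside inverse iteration.

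The second is that a symmetric stochastic matrix can have approximate eigenvectors in $\ell_r$ whose eigenvalues are far from real. They lie along two rays, at an angle set by the noise level. Noise can make them exact eigenvectors, and the angle then limits what any polynomial can achieve.

Our contributions are as follows.

- We give an algorithm that uses $\tilde O(\Delta^{-1/2})$ products in any norm. Its noise condition is within one logarithm of the one that the same analysis gives for the plain power method (Theorem 3.1).
- We find the exact trade-off exponent between speed and $\ell_r$ noise for linear-span methods with one warm start, over matrices with $\|A\|_1=\lambda_1=1$ in high dimension (Theorem 3.2 and Corollary 3.3). It shows that leaving the linear span is necessary for Theorem 3.1.
- We extend the algorithm to the top generalized eigenvector, and to PageRank and policy evaluation for reversible chains.

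Section 2 reviews earlier work. Section 3 states and proves the main results, Section 4 gives applications, and Section 5 concludes.

## 2 RELATED WORK

Balcan et al. (2016) refined the analysis of Hardt and Price (2014) for an iteration rank larger than the target rank. Xu (2023) combined this with the momentum of Xu et al. (2018). The closest result to ours is that of Aguié et al. (2026), who obtain the accelerated rate under the Hardt–Price conditions. In the Euclidean norm their theorem is stronger than ours, since it has fewer logarithms and covers top-$k$ eigenspaces. Table 1 compares the results. Charisopoulos et al. (2020) study entrywise convergence with exact products. Devolder et al. (2014) and Pasechnyuk-Vilensky and Takáč (2026) study the robustness of acceleration under other error models.

**Table 1:** Guarantees for the top eigenvector with $\lambda_1=1$. Constants and logarithms are omitted, and the notation is that of Section 3.

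| | Norm | Products | Noise level $\delta$ |
|---|---|---|---|
| Plain power method (Remark 1) | any | $\Delta^{-1}$ | $\min\{\epsilon,\tau\}\Delta/K^2$ |
| Xu (2023) | $\ell_2$ | $\Delta^{-1/2}$ | decays with the iteration |
| Aguié et al. (2026) | $\ell_2$ | $\Delta^{-1/2}$ | $\min\{\epsilon,\tau\}\Delta$ |
| Theorem 3.1 | any | $\Delta^{-1/2}$ | $\min\{\epsilon,\tau\}\Delta/K^2$ |
| Best span method (Corollary 3.3) | $\ell_r$ | $\Delta^{-\gamma+o(1)}$ | $n^{-a}$ |

Our algorithm uses several known tools. The inner iteration is an accelerated projected gradient method in the style of Auslender and Teboulle (2006). That gradient errors need not accumulate on a bounded set is due to d'Aspremont (2008). The convexity argument for trust regions is related to those of Cohen et al. (2017) and Carmon et al. (2020). The outer loop is shift-and-invert, as in Garber et al. (2016). The new step is the passage from shrinking dual-norm regions to backward stability.

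For Theorem 3.2, the sector estimate is that of Liskevich and Perelmuter (1995). The hard graphs imitate hyperbolic space, whose $L^p$ spectrum is not real (Davies et al., 1988). Bounding polynomial iterations by conformal maps is classical (Driscoll et al., 1998). Our matching iteration is a damped relative of the corner algorithms that Yarotsky (2025) designed for sampling noise.

## 3 ANALYSIS

Let $0\preceq A\preceq I$ be an $n\times n$ symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_1-\lambda_2\ge\Delta>0$. Let $\Pi$ be the orthogonal projector onto its top eigenvector.

We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^n$ and its operator norm, and $\|\cdot\|_*$ for the dual norm. Rescaling the norm does not affect Eq. (1), so we assume
$$\|x\|_2\le\|x\|\le N\|x\|_2 .$$
Then $\|x\|_2\le N\|x\|_*$, and $\|M\|\le N\|M\|_2$ for matrices. Every $\ell_r$ norm has $N\le\sqrt n$ after rescaling. Define
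$$K=\sup_{t\ge0}\|(A/\lambda_1)^t\|\in[1,N].$$
Note that $\|\Pi\|\le K$. We have $K=1$ in $\ell_2$, and also in every $\ell_r$ when $A$ is stochastic.

Arithmetic other than Eq. (1) is exact, and we count products. Lemmas are proved in Appendix A.

**Algorithm 1** (top eigenvector). Let $\mathrm{Pass}(\sigma,x)$ return $y_m$, where $y_0=x$ and $y_{j+1}=\mathrm{Solve}(\sigma I-A,y_j)$ with $\mu=\Delta$.

1. Set $\sigma=2$.
2. Compute $y=\mathrm{Pass}(\sigma,x_0)$ and $\hat g=\|y\|^{-1/m}$.
3. If $\hat g>3\Delta$, replace $\sigma$ by $\sigma-\hat g/2$ and return to Step 2.
4. Compute $y'=\mathrm{Pass}(\sigma,y/\|y\|)$ and output $y'/\|y'\|$.

**Algorithm 2** ($\mathrm{Solve}(M,b)$, for $\mu I\preceq M\preceq2I$ and $b\ne0$). Let $\theta=\sqrt{\mu/2}$.

1. For each radius $\varrho=2^i\|b\|_2$, $0\le i\le\lceil\log_2(2N/\mu)\rceil$, set $x=0$ and run stages $j=1,\dots,J$. The final $x$ is a candidate.
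2. At the start of stage $j$, set $h_j=2^{J/2-j}\varrho$ and $z=x$, and fix
$$\mathcal C_j=\{w:\|w\|\le\varrho,\ \|w-x\|_*\le h_j\}.$$
Then repeat the following $\lceil\theta^{-1}\log(4J)\rceil$ times, where $\mathrm{Proj}$ is Euclidean projection:
$$y\leftarrow\frac{x+\theta z}{1+\theta},\quad z\leftarrow\mathrm{Proj}_{\mathcal C_j}\Big((1-\theta)z+\theta y-\frac\theta\mu(My+\xi-b)\Big),\quad x\leftarrow(1-\theta)x+\theta z.$$
3. Return the nonzero candidate with the smallest measured ratio $\|Mx+\xi-b\|/\|x\|$.

For $\ell_1$ and $\ell_\infty$, the set $\mathcal C_j$ is a box intersected with an $\ell_1$ ball. The projection is then a soft threshold followed by clipping.

### 3.1 Main Results

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following holds in every norm. Let $\epsilon,\tau\in(0,1]$, $\|x_0\|=1$, $\|\Pi x_0\|\ge\tau$ and $\Lambda=\log\frac{4N}{\epsilon\tau\Delta}$. Suppose that*
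$$\delta\le c\,\frac{\min\{\epsilon,\tau\}\,\Delta}{K^2\Lambda^2}.\tag{2}$$
*Then Algorithm 1, with $m,J=\Theta(\Lambda)$ depending only on $\Lambda$, uses $O(\Delta^{-1/2}\Lambda^4\log\Lambda)$ products. Its output is within $\epsilon$ of $\Pi x_0/\|\Pi x_0\|$ in the norm $\|\cdot\|$.*

**Remark 1** The telescoping argument of Section 3.2 also applies to the plain power method. There it gives Eq. (2) with $\Lambda$ in place of $\Lambda^2$, using $O(\Lambda\lambda_1/\Delta)$ products.

The order $\epsilon\Delta$ cannot be improved by any algorithm in any $\ell_r$. Take $\mathrm{diag}(1,1-\Delta)$ and its rotation by $\arcsin(3\epsilon)$, with $\epsilon\le1/6$. These matrices are within $5\epsilon\Delta$ of each other, so noise of that size makes them indistinguishable. Their unit top eigenvectors are more than $2\epsilon$ apart.

We next show that the projections cannot be replaced by a better choice of momentum. In a *span method*, every query and the output lie in the real linear span of $x_0$ and the answers received so far. The coefficients may be chosen in any way, even with knowledge of $A$. This covers the method of Xu (2023) with iteration rank one, as well as Lanczos, Arnoldi and Anderson acceleration.

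Let $\mathcal S_n(\Delta)$ be the set of symmetric $A\succeq0$ with $\|A\|_1=\lambda_1=1$ and $\lambda_2\le1-\Delta$. Here $\|A\|_1$ is the largest absolute column sum. These matrices have $K=1$ in every $\ell_r$. Call $x_0$ a *warm start* if $u=\Pi x_0$ satisfies $\|u\|_r=1$ and $\|x_0-u\|_r\le1$.

For $\alpha\in(1,2)$, define
$$a_r(\alpha)=\Big|\frac1r-\frac12\Big|-\frac12\sin\frac{\alpha\pi}2 .$$
Define also the *fractional momentum* iteration
$$x_{t+1}=x_t+\sum_{j=0}^t\beta_j\,(Ax_{t-j}+\xi_{t-j}-x_{t-j}),\qquad \sum_{j\ge0}\beta_j\zeta^j=\eta\big(1-(1-\Delta^{1/\alpha})\zeta\big)^{1-\alpha}.\tag{3}$$
It is a span method. The endpoint $\alpha=1$ is a damped power method, and $\alpha=2$ is heavy-ball momentum.

**Theorem 3.2** *Fix $r\in[1,\infty]$, $\alpha\in(1,2)$ and $a>0$. Let $\Delta\le1/2$, and let Eq. (1) hold in $\ell_r$ with $\delta=n^{-a}$. The constants below depend only on $r,\alpha,a$.*

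*(i) Suppose that $a<a_r(\alpha)$, $T\ge1$ and $n\ge(2T)^C$. Then there are a doubly stochastic $A\in\mathcal S_n(\Delta)$, a warm start and a noise rule for which the output $x$ of every span method using $T$ products satisfies*
$$\|x-u\|_r\ge\tfrac19\exp(-CT\Delta^{1/\alpha}).$$

*(ii) Suppose that $a>a_r(\alpha)$, $\epsilon\le1/2$ and $n\ge(\epsilon\Delta)^{-C}$. Then, for a suitable constant $\eta$, Eq. (3) satisfies $\|x_T-u\|_r\le\epsilon$ at $T=\lceil C'\Delta^{-1/\alpha}\log n\rceil$. This holds for every $A\in\mathcal S_n(\Delta)$, every warm start and all admissible noise.*

**Corollary 3.3** *Fix $r\in[1,\infty]$, $0<a<|1/r-1/2|$ and $\epsilon=1/10$. Let $n\to\infty$ with $\log(1/\Delta)=o(\log n)$ and $\log\log n=o(\log(1/\Delta))$. Under $\ell_r$ noise $n^{-a}$, over $\mathcal S_n(\Delta)$ and warm starts, the best span method needs $\Delta^{-\gamma+o(1)}$ products in the worst case, where*
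$$\gamma=\frac{\pi}{2\pi-2\arcsin(|1-2/r|-2a)}>\frac12 .$$
*Algorithm 1 needs at most $\Delta^{-1/2-o(1)}$ products.*

**Proof** The function $a_r$ is increasing and $a_r(1/\gamma)=a$. Apply Theorem 3.2(i) with $\alpha\downarrow1/\gamma$, and Theorem 3.2(ii) with $\alpha\uparrow1/\gamma$. For the last claim, apply Theorem 3.1 to the normalized start, with $K=1$ and $\tau=1/2$. □

**Remark 2** For $r\in\{1,\infty\}$, noise $n^{-1/4}$ gives $\gamma=3/5$, and $\gamma\to1$ as $a\to0$. In the regime of the corollary, even $\delta=\Delta^{100}$ is $n^{-o(1)}$. At that noise level, span methods therefore need $\Delta^{-1+o(1)}$ products, while Algorithm 1 is fully accelerated.

### 3.2 Proof of Theorem 3.1

We first bound the error of one stage of Algorithm 2. We then combine the stages into a backward error bound, and finally propagate that bound through inverse iteration. Write $F(x)=\frac12x^\top Mx-b^\top x$, and suppose that products with $M$ satisfy Eq. (1).

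**Lemma 3.4** *If stage $j$ starts at $x^{j-1}$ and ends at $x^j$, then $x^j\in\mathcal C_j$ and*
$$F(x^j)-\min_{\mathcal C_j}F\le\frac1{2J}\Big(F(x^{j-1})-\min_{\mathcal C_j}F\Big)+2\delta\varrho h_j .$$

**Proposition 3.5** *Let $0<\delta\le1$, $J\ge2\log_2(3N^2/\delta)$ and $40J\delta\|M^{-1}\|\le1$. Then Algorithm 2 uses $O(\mu^{-1/2}J\log J\log(4N/\mu))$ products and returns $x\ne0$ with*
$$\|Mx-b\|\le42J\delta\,\|x\|.$$

**Proof** The product count is immediate. Let $v=M^{-1}b$. Since $\|b\|_2/2\le\|v\|\le N\|b\|_2/\mu$, one of the radii satisfies $2\|v\|\le\varrho\le4\|v\|$. Fix this radius, and let $\mathcal B=\{w:\|w\|\le\varrho\}$.

For $0\le j\le J$, define the slope still available at scale $h_j$:
$$d_j=\frac1{h_j}\max\{F(x^j)-F(w):\ w\in\mathcal B,\ \|w-x^j\|_*\le h_j\}.$$
We have $F(0)-F(v)\le\|v\|_2^2\le\varrho^2/4$, so $d_0\le2^{-J/2}\varrho/4$.

Let $j\ge1$, and let $w$ be feasible in the definition of $d_j$. Then $\|w-x^{j-1}\|_*\le2h_j=h_{j-1}$, so the midpoint of $w$ and $x^{j-1}$ lies in $\mathcal C_j$. Moreover, both $F(x^{j-1})-F(w)$ and $F(x^{j-1})-\min_{\mathcal C_j}F$ are at most $2h_jd_{j-1}$. Convexity and Lemma 3.4 give
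$$F(x^j)-F(w)\le\frac{F(x^{j-1})-F(w)}2+\frac{h_jd_{j-1}}J+2\delta\varrho h_j .$$
Hence $d_j\le(1+1/J)d_{j-1}+2\delta\varrho$, and so
$$d_J\le3d_0+4J\delta\varrho\le(2^{-J/2}+4J\delta)\varrho.\tag{4}$$

Now let $w$ attain the maximum in $d_J$. The center $x^J$ of the dual ball lies in $\mathcal B$. The normal cone of the intersection at $w$ is therefore the sum of the two normal cones. So there is a normal vector $e$ to the dual ball at $w$ such that $w$ minimizes $F+\langle e,\cdot\rangle$ over $\mathcal B$. It follows that
$$h_Jd_J=F(x^J)-F(w)\ge\langle e,w-x^J\rangle=h_J\|e\|.$$
Thus $\|e\|\le d_J\le5J\delta\varrho$.

The unconstrained minimizer $M^{-1}(b-e)$ of $F+\langle e,\cdot\rangle$ has norm at most $\varrho/2+\varrho/8$. It lies in $\mathcal B$, so it equals $w$. By Eq. (4),
$$\|Mx^J-b\|\le\|e\|+2N^2h_J\le(4J\delta+3N^22^{-J/2})\varrho\le5J\delta\varrho .$$
This gives $\|x^J-v\|\le\varrho/8$, and so $\|x^J\|\ge\varrho/8$. The true ratio of this candidate is therefore at most $40J\delta$. Every ratio is measured to within $\delta$, which proves the claim. □

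We turn to Algorithm 1. Let $\bar\epsilon=\min\{\epsilon,\tau\}$ and $m=\lceil11\Lambda\rceil$. We may assume equality in Eq. (2), since $\delta$ is only an upper bound on the noise.

As $K\le N$, the choice $J=\lceil C_0(1+\log(1/c))\Lambda\rceil$ satisfies $J\ge2\log_2(3N^2/\delta)$ for an absolute constant $C_0$. For small enough $c$, the number $\omega=42J\delta$ then satisfies
$$2K^2m\omega/\Delta\le\bar\epsilon/16.\tag{5}$$

**One pass.** Suppose that $\sigma\le2$ and $g=\sigma-\lambda_1\ge\Delta$. The matrix
$$R=g(\sigma I-A)^{-1}=\sum_{t\ge0}\frac g\sigma\Big(\frac{\lambda_1}\sigma\Big)^t\Big(\frac A{\lambda_1}\Big)^t$$
is a convex combination of powers of $A/\lambda_1$, and so is each $R^j$. Hence $\|R^j\|\le K$, $\Pi R=\Pi$ and $\|(\sigma I-A)^{-1}\|\le K/\Delta$. By Eq. (5), Proposition 3.5 applies to every solve.

For a pass from a unit vector, put $z_j=g^jy_j$ and $Z=\max_{j\le m}\|z_j\|$. Then
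$$z_{j+1}=R(z_j+e_j),\qquad\|e_j\|\le\omega Z/\Delta.\tag{6}$$
Telescoping gives $z_j=R^jz_0+\sum_{i<j}R^{j-i}e_i$. Thus $Z\le K+mK\omega Z/\Delta$, and Eq. (5) yields
$$Z\le2K,\qquad\|z_m-R^mz_0\|\le\bar\epsilon/16,\qquad\|\Pi z_m-\Pi z_0\|\le\bar\epsilon/16.\tag{7}$$

**The shift.** When $z_0=x_0$, Eq. (7) gives $\tau/(2K)\le\|z_m\|\le2K$. Therefore
$$\hat g=g\|z_m\|^{-1/m}\in[0.9g,\,1.1g].$$
Initially $g\in[1,2]$. If $\hat g>3\Delta$, the next value of $g$ lies in $[0.45g,0.55g]$ and is still at least $\Delta$. The loop therefore stops after $O(\Lambda)$ passes, with $\Delta\le g\le4\Delta$. At that shift,
$$\|R^m-\Pi\|\le N(4/5)^m\le\bar\epsilon/16 .$$

**The output.** In the last pass of the loop, we have $\|z_m-\Pi z_m\|\le3\tau/16$ and $\|\Pi z_m\|\ge15\tau/16$. Also, $\Pi z_m$ is a positive multiple of $\Pi x_0$. The unit vector $x'=z_m/\|z_m\|$ thus has $\|\Pi x'\|\ge5/6$.

After scaling by $g^m$, the result of Step 4 is within $\bar\epsilon/8$ of $\Pi x'$. After normalization, the error is at most $2(\bar\epsilon/8)/(5/6)\le\epsilon$. There are $O(\Lambda^2)$ solves, each using $O(\Delta^{-1/2}\Lambda^2\log\Lambda)$ products. □

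### 3.3 Proof of Theorem 3.2

Let $\phi=\pi-\alpha\pi/2\in(0,\pi/2)$, so that $2a_r(\alpha)=|1-2/r|-\sin\phi$. The lower bound needs approximate eigenvectors along the ray of angle $\phi$, and a growth bound for polynomials that are small on that ray.

**Lemma 3.6** *Let $0<a'<a_r(\alpha)$. There are constants $\varrho_0\in(0,1/2]$ and $C_1$ with the following property. Let $z=\varrho e^{\mathrm i\phi}$ with $0<\varrho\le\varrho_0$, and let $V\ge\varrho^{-C_1}$. Then there are a weighted graph Laplacian $L$ on at most $V$ vertices, with diagonal entries at most $1/2$, and a complex vector $v$ such that*
$$\mathbf 1^\top v=0,\qquad\|v\|_r=1,\qquad\|(L-zI)v\|_r\le V^{-a'}.$$

**Lemma 3.7** *Let $D=4T^2$ and $z_j=(j/D)\varrho_0e^{\mathrm i\phi}$ for $1\le j\le D$. Let $G=2\exp\big(T(8\Delta/\varrho_0)^{1/\alpha}\big)$. There is a probability vector $(w_j)$ such that every real polynomial $q$ of degree at most $T$ satisfies*
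$$\Big|q\Big(-\frac\Delta{1-\Delta}\Big)\Big|\le G\sum_jw_j|q(z_j)|.$$

**Proof of (i).** Fix $a'\in(a,a_r(\alpha))$ and put $V=n/(2D)$. If $C$ is large, then $n\ge(2T)^C$ implies both $V\ge(D/\varrho_0)^{C_1}$ and $4V^{-a'}\le n^{-a}$.

Apply Lemma 3.6 to each $z_j$, obtaining a graph and a vector $v_j$. Take two disjoint copies of every graph, and add isolated vertices until there are $n$. Let $L$ be the resulting Laplacian, and set
$$A=(1-\Delta)(I-L)+\frac\Delta n\mathbf 1\mathbf 1^\top,\qquad u=\mathbf 1/\|\mathbf 1\|_r .$$
Since $0\preceq L\preceq I$, the matrix $A$ belongs to $\mathcal S_n(\Delta)$. It is also doubly stochastic.

For $c\in\mathbb C^D$, let $\Phi(c)\in\mathbb R^n$ equal $\mathrm{Re}(c_jv_j)$ on the first copy of graph $j$, $\mathrm{Im}(c_jv_j)$ on the second copy, and zero elsewhere. Then $\Phi(c)\perp\mathbf 1$ and
$$\|c\|_r/\sqrt2\le\|\Phi(c)\|_r\le\sqrt2\|c\|_r .$$
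Averaging is a contraction in $\ell_r$. Hence any $x=tu+\Phi(c)$ satisfies
$$|t|\le\|x\|_r,\qquad\|\Phi(c)\|_r\le2\|x\|_r.\tag{8}$$

The adversary answers such a query with $tu+\Phi(c')$, where $c_j'=(1-\Delta)(1-z_j)c_j$. This differs from $Ax$ by at most
$$\sqrt2V^{-a'}\|c\|_r\le4V^{-a'}\|x\|_r\le\delta\|x\|_r,$$
so the answer is admissible.

Take $x_0=u+\Phi(c^0)$ with $c^0_j=w_j^{1/r}/\sqrt2$, read as $1/\sqrt2$ when $r=\infty$. This is a warm start. By induction, after $T$ products a span method can only output
$$x=p(1)u+\Phi\big((q(z_j)c^0_j)_j\big),\qquad q(z)=p((1-\Delta)(1-z)),$$
for a real polynomial $p$ of degree at most $T$. Note that $p(1)=q(-\Delta/(1-\Delta))$.

Let $E=\|x-u\|_r$. Applying Eq. (8) to $x-u$, then Jensen's inequality and Lemma 3.7, we get
$$2E\ge\frac12\sum_jw_j|q(z_j)|\ge\frac{|p(1)|}{2G}\ge\frac{1-E}{2G}.$$
Hence $E\ge1/(4G+1)\ge\frac19\exp(-T(8\Delta/\varrho_0)^{1/\alpha})$. □

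Conjugating this instance by a diagonal sign matrix makes the eigenvector an arbitrary sign vector and preserves the bound.

For the upper bound, let $Q=I-\Pi$. The next lemma plays the role of the noise-corrupted Chebyshev expansion in Xu (2023).

**Lemma 3.8** *Let $s\in(1,\infty)$ satisfy $|1-2/s|<\sin\phi$. There are constants $\eta,\chi\in(0,1)$ and $C_2\ge1$, depending only on $s$ and $\alpha$, such that for $A\in\mathcal S_n(\Delta)$ and $\Delta\le1/2$, Eq. (3) satisfies*
$$Qx_t=G_tQx_0+\sum_{j<t}H_{t-j}\xi_j,\qquad\|G_t\|_s,\ \|H_t\|_s\le\frac{C_2}\Delta\,\rho^{-t},$$
*where $\rho=1+\chi\Delta^{1/\alpha}$.*

**Proof of (ii).** Since $a>\max\{a_r(\alpha),0\}$, we can choose $s$ as in Lemma 3.8 with $a'=|1/r-1/s|<a$. Passing from $\ell_s$ to $\ell_r$ multiplies operator norms by at most $n^{a'}$. Put $\Gamma=C_2n^{a'}/\Delta$. The coefficients $\beta_j$ are nonnegative with sum at most $1/\Delta$, and $\|\Pi\|_r\le1$. Therefore
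$$\|Qx_t\|_r\le\Gamma\rho^{-t}+\Gamma\delta\sum_{j<t}\rho^{j-t}\|x_j\|_r,\qquad\|\Pi x_t-u\|_r\le\frac\delta\Delta\sum_{j<t}\|x_j\|_r .$$

Choose $C'$ so that $2\Gamma\rho^{-T}\le\epsilon/2$ whenever $n\ge1/(\epsilon\Delta)$. Since $\Gamma\delta T/\Delta=O(n^{a'-a}\Delta^{-3}\log n)$, we can then choose $C\ge1$ so that $\Gamma\delta T/\Delta\le\epsilon/12$.

We claim that $\|x_t-u\|_r\le2\Gamma\rho^{-t}+\epsilon/2$ for all $t\le T$. If this holds for all $j<t$, then $\|x_j\|_r\le2+2\Gamma\rho^{-j}$ for those $j$. Consequently,
$$\|x_t-u\|_r\le\Gamma\rho^{-t}(1+2\Gamma\delta T)+2\Gamma\delta T+\frac{4\Gamma\delta T}\Delta\le2\Gamma\rho^{-t}+\frac\epsilon2 .$$
The claim follows by induction, and $t=T$ gives the result. □

## 4 APPLICATIONS

### 4.1 Generalized Eigenvectors and Canonical Correlation Analysis

Consider a symmetric pair with $0\preceq A\preceq B$ and $\kappa^{-1}I\preceq B\preceq I$. Define $\lambda_i$, $\Delta$, $K$ and the spectral projector $\Pi$ from $B^{-1}A$. In Ge et al. (2016) and Xu (2023), the error comes from truncating an inner solver that uses exact products. Here, products with both matrices are noisy.

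**Theorem 4.1** *Let products with $A$ and $B$ satisfy Eq. (1) in any norm. Let $x_0,\tau,\epsilon$ be as in Theorem 3.1, and let $\Lambda=\log\frac{4N\kappa}{\epsilon\tau\Delta}$. Suppose that, for a small absolute constant $c$,*
$$\delta\|B^{-1}\|\le c\,\frac{\min\{\epsilon,\tau\}\,\Delta}{K^2\Lambda^2}.$$
*Then $O(\sqrt{\kappa/\Delta}\,\Lambda^4\log\Lambda)$ products suffice to approximate $\Pi x_0/\|\Pi x_0\|$ to within $\epsilon$ in that norm.*

**Proof** Run Algorithm 1 with $y_{j+1}=\mathrm{Solve}(\sigma B-A,\,By_j+\xi)$ and $\mu=\Delta/\kappa$. Products with $M=\sigma B-A$ have noise level $3\delta$, and $\|M^{-1}\|\le K\|B^{-1}\|/\Delta$. The right-hand sides are nonzero because $\delta\|B^{-1}\|<1$.

Multiply the residual in Proposition 3.5 by $B^{-1}$. This gives Eq. (6) with $R=g(\sigma I-B^{-1}A)^{-1}$ and $\omega=127J\delta\|B^{-1}\|$.

Similarity by $B^{1/2}$ gives $K\le N\sqrt\kappa$, and $\|R^m-\Pi\|\le N\sqrt\kappa(4/5)^m$ at the final shift. Also $\|B^{-1}\|\le N\kappa$. So $m,J=\Theta(\Lambda)$ can be chosen as before, and the rest of Section 3.2 applies unchanged. □

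The leading pair in canonical correlation analysis is the top generalized eigenvector of a pair with $-B\preceq A\preceq B$. Theorem 4.1 covers it after $A$ is replaced by $(A+B)/2$.

### 4.2 PageRank and Policy Evaluation

Let $P$ be row-stochastic and reversible with respect to a known distribution $\pi>0$. For $b\ne0$, consider two problems:

- *Policy evaluation:* solve $(I-(1-\Delta)P)v=b$, with noise and error in $\ell_\infty$.
- *PageRank:* solve $(I-(1-\Delta)P^\top)v=b$, with noise and error in $\ell_1$.

The plain iteration reaches relative error $O(\delta/\Delta)$ in $\tilde O(1/\Delta)$ steps (Bertsekas and Tsitsiklis, 1996). With exact products, momentum accelerates the reversible case (Goyal and Grand-Clément, 2023). We obtain both properties together, up to logarithms.

**Theorem 4.2** *In either problem, let $0<\delta\le1$ and $J=\lceil2\log_2\frac3{\delta\pi_{\min}}\rceil$, and suppose that $84J\delta\le\Delta\le1$. Then $O(\Delta^{-1/2}J^2\log J)$ noisy products give $x$ with*
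$$\|x-v\|\le\frac{84J\delta}\Delta\,\|v\|.$$

**Proof** Let $W=\mathrm{diag}(\pi)^{1/2}$. The matrix $S=WPW^{-1}=W^{-1}P^\top W$ is symmetric. In the corresponding coordinates, the two norms are $\|W^{-1}y\|_\infty$ and $\|Wy\|_1$. Both have $N\le\pi_{\min}^{-1/2}$ after rescaling, and $S$ is a contraction in both.

Thus $M=I-(1-\Delta)S$ satisfies $\Delta I\preceq M\preceq2I$ and $\|M^{-1}\|\le1/\Delta$. Proposition 3.5 gives $\|x-v\|\le42J\delta\|x\|/\Delta\le\|x\|/2$. Hence $\|x\|\le2\|v\|$, and the bound follows. □

## 5 CONCLUSIONS

For the top eigenvector, square-root acceleration is compatible with the noise tolerance of the plain power method in every norm, up to logarithms. In $\ell_r$ with $r\ne2$, span methods with one starting vector cannot achieve this in general. Their optimal exponent is determined by a sector angle and is approached by fractional momentum.

Our results are theoretical and concern target rank one. We have not treated top-$k$ eigenspaces or lower bounds for block starts, and we have not optimized the logarithms.

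## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16(3), 2006.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. In *COLT*, 2016.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

V. Charisopoulos, A. R. Benson, and A. Damle. Entrywise convergence of iterative methods for eigenproblems. In *NeurIPS*, 2020.

M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *FOCS*, 2017.

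A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 19(3), 2008.

E. B. Davies, B. Simon, and M. Taylor. $L^p$ spectral theory of Kleinian groups. *J. Funct. Anal.*, 78, 1988.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40(3), 1998.

D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. In *ICML*, 2016.

R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In *ICML*, 2016.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 71(2), 2023.

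M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.

V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 123(4), 1995.

D. Pasechnyuk-Vilensky and M. Takáč. Chebyshev-exact acceleration under gradient variation. arXiv:2612.31611, 2026.

P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré. Accelerated stochastic power iteration. In *AISTATS*, 2018.

Z. Xu. On the accelerated noise-tolerant power method. In *AISTATS*, 2023.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

## A MISSING PROOFS

**Proof of Lemma 3.4** The points $x,y,z$ stay in $\mathcal C_j$ by convexity, so $\|\xi\|\le\delta\varrho$. Let $x^*$ minimize $F$ on $\mathcal C_j$.

Consider one step $(x,z)\mapsto(x^+,z^+)$. Put $w=(1-\theta)z+\theta y$, and let $l$ be the linearization of $F$ at $y$. The updates give $x^+-y=\theta(z^+-w)$. Since $M\preceq2I$, $\theta^2=\mu/2$ and $l\le F$,
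$$F(x^+)\le(1-\theta)F(x)+\theta\,l(z^+)+\tfrac\mu2\|z^+-w\|_2^2 .$$

The point $z^+$ minimizes $\theta\langle\nabla F(y)+\xi,\cdot\rangle+\frac\mu2\|\cdot-w\|_2^2$ over $\mathcal C_j$. Hence
$$\theta\,l(z^+)+\tfrac\mu2\|z^+-w\|_2^2\le\theta\,l(x^*)+\theta\langle\xi,x^*-z^+\rangle+\tfrac\mu2\|x^*-w\|_2^2-\tfrac\mu2\|x^*-z^+\|_2^2 .$$
We also have the following three bounds:

- $\langle\xi,x^*-z^+\rangle\le2\delta\varrho h_j$, because $\mathcal C_j$ has dual-norm diameter at most $2h_j$.
- $\|x^*-w\|_2^2\le(1-\theta)\|x^*-z\|_2^2+\theta\|x^*-y\|_2^2$, by convexity.
- $l(x^*)+\frac\mu2\|x^*-y\|_2^2\le F(x^*)$, by strong convexity.

The potential $\Psi=F(x)-F(x^*)+\frac\mu2\|z-x^*\|_2^2$ therefore satisfies
$$\Psi^+\le(1-\theta)\Psi+2\theta\delta\varrho h_j .$$
At the start of the stage, $\Psi\le2(F(x^{j-1})-F(x^*))$ by strong convexity. The stage is long enough to multiply this term by at most $1/(4J)$, and the noise terms sum to at most $2\delta\varrho h_j$. □

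**Proof of Lemma 3.6** The hypothesis forces $r\ne2$. Suppose first that $r<2$. Choose $\varsigma\in(\sin\phi,1)$ with $a''=(2/r-1-\varsigma)/2>a'$.

Put $h=2\sqrt{\varrho/\cos\phi}$. Since $2\cos\phi\,e^{\mathrm i\phi}=1+e^{2\mathrm i\phi}$,
$$\cosh h-4z=1-\tfrac12h^2e^{2\mathrm i\phi}+O(h^4).$$
The equation $\cosh\zeta=\cosh h-4z$ thus has a solution $\zeta=-\mathrm ihe^{\mathrm i\phi}+O(h^3)$. For small $\varrho_0$, we have $|\mathrm{Re}\,\zeta|\le\varsigma h$, $\sinh\zeta\ne0$ and $e^h\le2$.

*The graph.* Let $m$ be the largest integer with $2(m+1)e^{2hm}\le V$. Take levels $j=0,\dots,m$ with $n_j=\lceil e^{2hj}\rceil$ vertices, which is at most $V$ in total. Put $W_j=e^{h(2j+1)}/8$. For $0\le j<m$, join every vertex of level $j$ to every vertex of level $j+1$ with weight $W_j/(n_jn_{j+1})$. Each degree is at most $(\cosh h)/4\le1/2$.

*The vector.* Let $U_k=\sinh((k+1)\zeta)/\sinh\zeta$, and define
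$$f_{m-k}=e^{hk}(U_k-e^hU_{k-1}),\qquad-1\le k\le m+1 .$$
Then $f_m=f_{m+1}=1$. The recurrence $U_{k+1}+U_{k-1}=2\cosh\zeta\,U_k$ gives
$$W_j(f_j-f_{j+1})+W_{j-1}(f_j-f_{j-1})=ze^{2hj}f_j,\qquad0\le j\le m .$$
Let $f$ equal $f_j$ on level $j$. On that level, $(L-zI)f$ is constant, with sum
$$z(e^{2hj}-n_j)f_j-\mathbf 1_{\{j=0\}}W_{-1}(f_0-f_{-1}).$$

From $|U_k|\le(k+1)e^{k\varsigma h}$ for $k\ge-1$, we get $|f_j|\le12(m+2)e^{(1+\varsigma)hm}$ for all $j$. Also $\|f\|_r\ge e^{2hm/r}$. Bounding the $\ell_r$ norm of the residual by its $\ell_1$ norm gives
$$\frac{\|(L-zI)f\|_r}{\|f\|_r}\le12(m+2)^2e^{-2hma''}.$$

By the choice of $m$, we have $e^{2hm}\ge V/(8(m+2))$ and $m+2=O(\varrho^{-1/2}\log V)$. The ratio above is therefore $O(\varrho^{-3/2}V^{-a''}\log^3V)$. If $C_1$ is large and $V\ge\varrho^{-C_1}$, the ratio is at most $V^{-a'}/4$, and also $V^{-a'}\le\varrho$.

*The case $r>2$.* Use the same construction with the conjugate exponent $r'$, for which $a_{r'}=a_r$. The matrix $(L-zI)^{-1}$ exists and equals its transpose, so its $\ell_r$ and $\ell_{r'}$ norms agree. For every $r\ne2$, we thus have $f$ with $\|f\|_r=1$ and $\|(L-zI)f\|_r\le V^{-a'}/4$.

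*Centering.* Let $\mathsf E$ replace every entry by the mean of all entries. It is a contraction with $\mathsf EL=L\mathsf E=0$. Hence $\varrho\|\mathsf Ef\|_r\le V^{-a'}/4\le\varrho/4$. The vector $f-\mathsf Ef$ then has norm at least $3/4$ and residual at most $V^{-a'}/2$. Normalizing it gives $v$. □

**Proof of Lemma 3.7** Let $\mathcal V$ be the union of the two segments $[0,\varrho_0e^{\pm\mathrm i\phi}]$. Since $q$ is real, $|q|$ has the same maximum on both. Markov's inequality gives $|q'|\le(2T^2/\varrho_0)\max_{\mathcal V}|q|$ on them. Every point of the upper segment is within $\varrho_0/D$ of a node, so
$$\max_{\mathcal V}|q|\le2\max_j|q(z_j)|.$$

For $|\zeta|\ge1$, define
$$\psi(\zeta)=\frac{\varrho_0}4\,\zeta\,(1-1/\zeta)^\alpha(1+1/\zeta)^{2-\alpha}.$$
For $0\le t\le\pi$, we have
$$\psi(e^{\pm\mathrm it})=\varrho_0\sin^\alpha(t/2)\cos^{2-\alpha}(t/2)\,e^{\pm\mathrm i\alpha\pi/2}.$$
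So $-\psi$ maps the unit circle into $\mathcal V$. The function $q(-\psi(\zeta))/\zeta^T$ is holomorphic outside the unit disc, including at infinity, and is continuous up to the circle. By the maximum principle,
$$|q(-\psi(e^t))|\le e^{Tt}\max_{\mathcal V}|q|,\qquad t>0 .$$

Moreover, $\psi(e^t)=\varrho_0\sinh^\alpha(t/2)\cosh^{2-\alpha}(t/2)\ge\varrho_0t^\alpha/4$. Hence $\psi(e^t)=\Delta/(1-\Delta)$ for some $t\le(8\Delta/\varrho_0)^{1/\alpha}$. This proves
$$|q(-\Delta/(1-\Delta))|\le G\max_j|q(z_j)|.$$

By the real Hahn–Banach theorem, there are $b_j\in\mathbb C$ with $\sum_j|b_j|\le G$ such that $q(-\Delta/(1-\Delta))=\mathrm{Re}\sum_jb_jq(z_j)$ for all such $q$. Take $w_j=|b_j|/\sum_i|b_i|$. □

**Proof of Lemma 3.8** Let $L=I-A$ and $\phi_s=\arcsin|1-2/s|$, and fix $\phi'\in(\phi_s,\phi)$. Inverses are taken on the complexified range of $Q$. Implied constants depend only on $s$ and $\alpha$.

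*Step 1: resolvent bounds.* We show that, for a constant $c_0>0$, we have $\|(\sigma I+L)^{-1}Q\|_s=O(1/\Delta)$ in each of three cases:
$$\text{(a) }|\sigma|\le c_0\Delta,\qquad\text{(b) }|\arg\sigma|\le\pi-\phi',\qquad\text{(c) }|\sigma|\ge4 .$$

The norm of $A^tQ$ is at most $2$ in $\ell_1$ and $\ell_\infty$, and at most $(1-\Delta)^t$ in $\ell_2$. By the Riesz–Thorin theorem, $\|A^tQ\|_s\le2(1-\Delta)^{\nu t}$ with $\nu=1-|1-2/s|>0$. Summing over $t$ gives $\|L^{-1}Q\|_s\le2/(\nu\Delta)$. A Neumann series now proves (a), with $c_0=\nu/4$. Another Neumann series proves (c), since $\|L\|_s\le2$.

For (b), let $\Sigma$ be the closed sector $\{|\arg z|\le\phi_s\}$, and let $\jmath(y)=|y|^{s-2}y$. For complex $y\ne0$ and $d$,
$$\bar d\,\frac{\partial}{\partial t}\jmath(y+td)\Big|_{t=0}=|y|^{s-2}|d|^2\Big(\frac s2+\Big(\frac s2-1\Big)\upsilon\Big)\quad\text{for some }|\upsilon|=1 .$$
This lies in $\Sigma$. Integrating along a segment, and using continuity for segments through zero, gives $(y-y')\overline{(\jmath(y)-\jmath(y'))}\in\Sigma$ for all $y,y'$.

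With $e_{ik}=\mathrm{sign}(A_{ik})$, it follows that
$$\sum_i(Lf)_i\overline{\jmath(f_i)}=\sum_i\Big(1-\sum_k|A_{ik}|\Big)|f_i|^s+\frac12\sum_{i,k}|A_{ik}|(f_i-e_{ik}f_k)\overline{(\jmath(f_i)-\jmath(e_{ik}f_k))}\in\Sigma .$$
Hölder's inequality then gives
$$\|(\sigma I+L)f\|_s\ge\mathrm{dist}(-\sigma,\Sigma)\,\|f\|_s\ge|\sigma|\sin(\phi'-\phi_s)\,\|f\|_s .$$
This proves (b) when $|\sigma|>c_0\Delta$, and (a) covers the rest.

*Step 2: the symbol of the iteration.* Put $h=\Delta^{1/\alpha}$ and $\vartheta=(\phi-\phi')/2$. Set
$$\eta=\frac{(\sin\vartheta)^\alpha}{24},\qquad\chi=\frac{c_0\eta\sin\vartheta}4 .$$
Write $\beta(\zeta)=\sum_j\beta_j\zeta^j$ and $k(\zeta)=1-(1-h)\zeta$, and define
$$\sigma(\zeta)=\frac{1-\zeta}{\zeta\beta(\zeta)}=\frac{(1-\zeta)\,k(\zeta)^{\alpha-1}}{\eta\zeta}.$$

Let $0<|\zeta|\le\rho=1+\chi h$. Then $\mathrm{Re}\,k(\zeta)\ge h/2$, and so $|1-\zeta|\le|k(\zeta)|+3h/2\le4|k(\zeta)|$. There are three cases.

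- If $|1-\zeta|\ge\sin\vartheta$, then $|\sigma|\ge|1-\zeta|^\alpha/(6\eta)\ge4$. This is case (c).
- If $\chi h/\sin\vartheta\le|1-\zeta|<\sin\vartheta$, then $|\arg\zeta|\le\vartheta$. Since $\mathrm{Re}(1-\zeta)\ge-\chi h$, we also have $|\arg(1-\zeta)|\le\pi/2+\vartheta$. Hence $|\arg\sigma|\le\alpha\pi/2+2\vartheta=\pi-\phi'$. This is case (b).
- If $|1-\zeta|<\chi h/\sin\vartheta$, then $|\zeta|\ge1/2$ and $|k(\zeta)|\le2h$. Hence $|\sigma|\le4\chi\Delta/(\eta\sin\vartheta)=c_0\Delta$. This is case (a).

*Step 3: coefficients.* By Steps 1 and 2, the functions
$$G(\zeta)=\big((1-\zeta)I+\zeta\beta(\zeta)L\big)^{-1}Q,\qquad H(\zeta)=\zeta\beta(\zeta)G(\zeta)=(\sigma(\zeta)I+L)^{-1}Q$$
are holomorphic near the closed disc $|\zeta|\le\rho$, with $G(0)=Q$ and $H(0)=0$. On the circle $|\zeta|=\rho$, we have $|\zeta\beta(\zeta)|\ge\eta/2$. Both functions therefore have $\ell_s$ operator norm $O(1/\Delta)$ there. Cauchy's estimate bounds their Taylor coefficients $G_t,H_t$ by $O(\rho^{-t}/\Delta)$.

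Finally, Eq. (3) is the formal power series identity
$$\big((1-\zeta)I+\zeta\beta(\zeta)L\big)\sum_tx_t\zeta^t=x_0+\zeta\beta(\zeta)\sum_t\xi_t\zeta^t .$$
Multiplying by $G(\zeta)$ and comparing coefficients gives the stated expansion. □
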